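# DEDUCING VALID INEQUALITIES FOR 0-1 PROBLEMS BY CUTTING OFF THE OPTIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blair proved that two rules suffice to deduce every valid inequality of a zero-one problem. We show that, with ties broken lexicographically, every use of his second rule can be made to cut off the current linear programming optimum, and that $O(n^2 2^n)$ uses suffice whatever the data. This bound also holds for compact convex relaxations, which answers a question of Basu, Conforti, Di Summa and Jiang. If an adversary breaks the ties, there is no bound in terms of $n$ alone.

Let $C$ be the set of points of $[0,1]^n$ satisfying

$$\text{(S)}\qquad a_{i1}x_1+\cdots+a_{in}x_n\ge A_i,\qquad 1\le i\le m.$$

More generally, we allow $C$ to be any compact convex subset of the cube. We call

$$\text{(I)}\qquad f(x)=t_1x_1+\cdots+t_nx_n\ge R$$

*valid* when it holds at all 0-1 points of $C$. Blair [3] proved that every inequality valid for (S) follows from finitely many uses of two rules. The first is linear deduction, in which the bounds $0\le x_j\le1$ are available. The second can be written as follows, with $h$ an affine function.

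*Nameless rule.* From $h+\alpha x_j\ge0$ and $h+\alpha'(1-x_j)\ge0$, infer $h\ge0$.

For a compact convex subset $Q$ of the cube, put $Q^j=\{x\in Q: x_j\in\{0,1\}\}$. We call $h$ a *cut* for $Q$ if $h\ge0$ on some $Q^j$, and a *strict cut* if $h>0$ on some $Q^j$. When $Q$ is a polytope, a cut costs two linear deductions and one use of the nameless rule, because for large $\alpha,\alpha'$ both premises hold at every vertex of $Q$.

Blair's deductions may use any cut. A *cutting-plane algorithm* has less freedom. It starts with $Q=C$ and stops when (I) holds on $Q$. In each *step*, a solver returns a minimizer $x^*$ of $f$ on $Q$. The algorithm must choose a cut $h$ for $Q$ with $h(x^*)<0$, and it adds $h\ge0$ to the constraints. The solver is *lexicographic* if it chooses among the minimizers by minimizing $x_1$, then $x_2$, and so on.

We compare the number of steps with the size of a branching tree. Each inner node of such a tree carries a variable $x_j$, and its two children are labeled by the *literals* $x_j$ and $1-x_j$. Let $y_\rho$ be the literal of a node $\rho$. Let $D_\rho$ be the sum of the literals on the path to $\rho$, and put $C_\rho=\{x\in C:D_\rho(x)=0\}$. The tree *proves* (I) if, for some $M\ge 0$,

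$$\text{(T)}\qquad f+MD_\lambda\ge R\ \text{ on } C\quad\text{for every leaf }\lambda .$$

For a polytope, inspection of the vertices shows that (T) is the usual branch-and-bound condition that (I) hold on every $C_\lambda$. For general sets we shall often use the following consequence of compactness.

(L) If $h,y$ are affine, $y\ge0$ on a compact set $X$, and $h>0$ on $X\cap\{y=0\}$, then $h+My>0$ on $X$ for all large $M$.

The complete tree on $x_1,\dots,x_n$ proves every valid inequality. There $D_\lambda$ is the $\ell_1$-distance to a 0-1 point. If that point is in $C$, take $M\ge\max|t_i|$, and otherwise use (L).

**THEOREM 1.** *Let $C\subseteq[0,1]^n$ be nonempty, compact and convex, and let* (I) *be proved by a tree of depth $d$ with $N$ inner nodes. Put $B=4(d+1)N+2$.*

(i) *With the lexicographic solver, the cuts can be chosen so that the algorithm stops within $(n+1)B+1$ steps.*

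(ii) *If $f$ has only one minimizer on $C$, then $B+1$ steps suffice with any solver.*

*In particular, with the lexicographic solver every valid inequality is obtained in $O(n^22^n)$ steps.*

*Proof.* The cuts supplied by the tree need not be violated by the optimum. We shall therefore use additional cuts to move the optimum to places where they are violated. The tree is fixed in the three lemmas below, but we shall apply them to several sets and objectives.

Fix an index $j$. A *schedule* consists of affine functions $h_1,\dots,h_L$ and points $z_1,\dots,z_L$ of $C$ with the following properties, where $C_k=C\cap\{h_1,\dots,h_k\ge0\}$:

(a) $h_k$ is a cut for $C_{k-1}$;

(b) $h_k(z_k)<0$, and $h_i(z_k)>0$ for $i<k$;

(c) $f(z_1)<\cdots<f(z_L)$;

(d) $f>f(z_k)$ on $C_{k-1}^j$.

The cuts in (a) may use any variables. We refer to $f(z)$ as the *level* of $z$.

**LEMMA 1.** *With any solver, all the cuts of a schedule can be added within $2L$ steps. The additional cuts used are strict.*

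*Proof of lemma.* Suppose that the current set $Q$ lies in $C_{k-1}$ and contains $z_k,\dots,z_L$. If the returned point $x^*$ violates $h_k$, add $h_k$. Otherwise consider the compact convex sets

$$X=\operatorname{conv}\bigl(Q^j\cup\{z_k,\dots,z_L\}\bigr),\qquad Z=\{x\in Q: f(x)\le f(z_k),\ h_k(x)\ge0\}.$$

By (c) and (d), $z_k$ is the only minimizer of $f$ on $X$. By (b), it is not in $Z$. Hence $X$ and $Z$ are disjoint, and some affine $g$ is positive on $X$ and negative on $Z$. This $g$ is a strict cut, and we may add it because $x^*\in Z$.

The point $z_k$ survives, so the next point returned has level at most $f(z_k)$. It is not in $Z$, so it violates $h_k$, which we now add. In both cases $z_{k+1},\dots,z_L$ survive. Q.E.D.

**LEMMA 2.** *Suppose that the tree proves* (I), *that* (I) *fails somewhere on $C$, and that no minimizer of $f$ on $C$ lies in $C^j$. Then, with any solver, at most $B$ steps lead to a set $Q$ such that* (I) *holds on $Q^j$. If $R>\max_C f$, all the cuts may be taken strict.*

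*Proof of lemma.* If $f$ is constant on $C$, then $C^j$ is empty and there is nothing to do. Otherwise put $\theta_0=\min_C f$ and $\theta^*=\min(R,\max_C f)$. On the relative interior $C^\circ$, the function $f$ takes exactly the values in $(\theta_0,\max_C f)$.

We first adjust the tree. If the literal of a node vanishes on all of $C$, suppress the branching at its parent and keep only the subtree of that node. After doing this wherever possible, place two copies of the tree below a new root that branches on $x_j$. Condition (T) still holds, and every literal in the tree is now positive on $C^\circ$. In the rest of this proof, "node" excludes the new root. There are at most $2N$ inner nodes, and at most $d$ on any path.

The *value* of $\rho$ is the minimum of $f$ on $C_\rho$, or $\infty$ if $C_\rho$ is empty. Values do not decrease down the tree. They exceed $\theta_0$, because $C_\rho\subseteq C^j$, and at leaves they are at least $R$. Let $\theta_1<\cdots<\theta_r$ be the node values below $\theta^*$, and put $\theta_{r+1}=\theta^*$.

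The schedule will consist of stages $1,\dots,r+1$, which we construct from last to first. The points of stage $k$ will lie in $C^\circ$ and have levels in $(\theta_{k-1},\theta_k)$.

*The last stage.* Fix $a\in C^\circ$. Take $M$ in (T) so large that

$$H_\rho=f-R+MD_\rho$$

is positive at $a$ for every node. List the $H_\rho$ of the inner nodes, children before parents. Each is a cut once its predecessors in the list hold. Together they imply (I) on the part of $C$ where $x_j\in\{0,1\}$.

Call $H_\rho$ *dispensable* if, for some $\beta<\theta^*$, it is implied on $C$ by its predecessors and $f\ge\beta$. Fix one $\beta\in(\theta_r,\theta^*)$ that serves for all dispensable members. The last stage consists of $f-\beta$, followed by the remaining members in order. It implies the whole list.

For $f-\beta$ choose any point of $C^\circ$ with level in $(\theta_r,\beta)$. Suppose $H_\rho$ is not dispensable. For every $\beta'<\theta^*$, some point of $C$ with level above $\beta'$ satisfies the predecessors of $H_\rho$ and violates $H_\rho$. Move this point slightly toward $a$. It then lies in $C^\circ$ and satisfies the predecessors strictly. Its level is below $\max_C f$, and it is below $R$ because $H_\rho$ is negative there. We can therefore choose the remaining points successively, with increasing levels in $(\beta,\theta^*)$.

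*The constants.* Once stage $k$ has been constructed, choose $b_k<\theta_k$ above the levels of all its points, with $b_{r+1}>\beta$. Then $b_k>\theta_{k-1}$. By (L), we can choose $M_k\ge0$ so that

$$E(\rho,k)=f-b_k+M_kD_\rho$$

is nonnegative on $C$ for every node of value at least $\theta_k$. We also require $M_k\ge M_{k+1}$ when $k\le r$. On the cube we then have

$$\text{(1)}\qquad E(\rho,k)\ge E(\rho,l)\quad\text{for } k\le l.$$

*The earlier stages.* Say that $\rho$ *meets* $k\in\{1,\dots,r\}$ if $\rho$ or one of its descendants has value $\theta_k$. For $0\le k\le r$, let $\nu(\rho,k)$ be the least index above $k$ that $\rho$ meets, or $r+1$ if there is none. For $1\le k\le r$, stage $k$ has one function

$$\text{(2)}\qquad h=E(\rho,\nu(\rho,k))+K y_\rho$$

for each node that meets $k$, children before parents. All these nodes are inner.

We choose the constants $K$ and the points by going through the stage backward. For the function (2), take $K\ge0$ so large that $h$ is positive at every point later in the schedule. This is possible because $y_\rho>0$ on $C^\circ$.

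Since $\rho$ meets $k$, there is $w\in C_\rho$ of level $\theta_k$. Whatever $K$ is,

$$h(w)=\theta_k-b_{\nu(\rho,k)}<0.$$

Move $w$ slightly toward a point of $C^\circ$ of the same level. This gives a point of $C^\circ$ of level $\theta_k$ that violates $h$.

When all points of the stage have been chosen, move each slightly toward a minimizer of $f$, so that their levels increase within $(\theta_{k-1},\theta_k)$. Small moves preserve the finitely many strict inequalities already arranged. This completes the construction and gives (b) and (c).

*Verification of* (a) *and* (d). We claim that after the cuts of stages $1,\dots,k$ are imposed, where $0\le k\le r$, every node satisfies

$$\text{(3)}\qquad E(\rho,\nu(\rho,k))\ge0\quad\text{on the part of the current set where } y_\rho=0.$$

For $k=0$, the value of $\rho$ is at least $\theta_{\nu(\rho,0)}$, so (3) follows from the choice of constants.

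Now pass from $k-1$ to $k$. If $\rho$ does not meet $k$, assertion (3) is unchanged. If it does, then (3) is already known for both children when we reach $\rho$. For a child $\sigma$ we have $\nu(\sigma,k)\ge\nu(\rho,k)$. Where $y_\sigma=0$ we also have $D_\sigma=D_\rho$, so on that part of the current set (1) gives

$$h\ge E(\rho,\nu(\rho,k))\ge E(\sigma,\nu(\sigma,k))\ge0.$$

Thus (2) is a cut on the branching variable of $\rho$, and adding it gives (3) for $\rho$.

Apply (3) to the two children of the root. After stage $k-1$ we have $f\ge b_k$ wherever $x_j\in\{0,1\}$. This proves (d) for stage $k$. For $k=r+1$ it also shows that $f-\beta$ is a cut, which completes (a).

Charge each function (2) to a node of value $\theta_k$ at or below $\rho$. Each inner node is charged at most $d$ times. Hence $L\le 2dN+2N+1=B/2$, and Lemma 1 applies.

Finally, suppose $R>\max_C f$, so that $C_L^j$ is empty. By compactness, a strict inequality true on a set $C_k^i$ stays true when $h_1,\dots,h_k$ are increased by sufficiently small constants. Likewise an empty $C_k^i$ stays empty. Replace each $h_k$ by $h_k+\epsilon_k$, choosing small positive $\epsilon_L,\epsilon_{L-1},\dots,\epsilon_1$ in that order. Every cut becomes strict, while (b), (c), (d) and the emptiness of $C_L^j$ persist. Q.E.D.

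**LEMMA 3.** *Let $F$ be a nonempty compact convex subset of the cube with $F_\lambda$ empty for every leaf. Let the solver return the lexicographically least point of the current set. Then at most $B\dim F$ steps, all using strict cuts, lead from $F$ to a nonempty set $Q$ for which some $Q^j$ is empty.*

*Proof of lemma.* We halt as soon as some $Q^j$ is empty. Every cut preserves some $Q^j$, so the current set remains nonempty.

Use induction on $\dim F$. If $F$ is a single point, it has a fractional coordinate, because every 0-1 point reaches a leaf. No step is needed.

Otherwise let $x_i$ be the first coordinate that is not constant on $F$. Let $\mu$ be its minimum, and put $F'=F\cap\{x_i=\mu\}$. As long as part of $F'$ remains, the solver returns the least point of that part. Apply the induction hypothesis to $F'$. By (L), each of its cuts becomes a strict cut for the whole current set when we add a large multiple of $x_i-\mu$. This does not change the cut on $F'$.

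After at most $B(\dim F-1)$ steps, there is a $j$ such that every minimizer of $x_i$ has $x_j$ fractional. By (L), the tree proves $x_i\ge2$, and the returned points always minimize $x_i$. Lemma 2, applied to this inequality, finishes within $B$ further steps. Q.E.D.

We can now prove the theorem. Assume that (I) fails on $C$, and let $F$ be the set of minimizers of $f$. By (T), every $F_\lambda$ is empty. Apply Lemma 3 to $F$, extending its cuts by multiples of $f-\min_C f$ as above. This takes at most $nB$ steps. If $F$ is a single point, it takes none and needs no rule for ties.

The hypotheses of Lemma 2 now hold. After at most $B$ more steps, $f-R$ is a cut. Either (I) already holds, or the returned point violates it and we add it. Q.E.D.

The algorithm can also be made to exhibit an optimal solution.

**COROLLARY.** *For every compact convex $C\subseteq[0,1]^n$ and every linear $f$, there is a choice of $O(n^22^n)$ steps with the lexicographic solver after which the current set is empty or the returned point is a 0-1 point.*

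*Proof.* If $C$ has no 0-1 point, use Theorem 1 with $R$ large. Otherwise let $v$ be the 0-1 point of $C$ at which $(f,x_1,\dots,x_n)$ is lexicographically least. Use Theorem 1 to obtain $f\ge f(v)$, and then continue taking steps as follows.

No cut removes $v$. So once the returned point agrees with $v$ in $f,x_1,\dots,x_{i-1}$, it continues to do so. If $v_i=0$, it agrees in $x_i$ as well. Suppose $v_i=1$, and put

$$\psi=f-f(v)+\sum_{k<i}|x_k-v_k|.$$

This function is affine and nonnegative on the current set $Q$.

The set $G=Q\cap\{\psi+x_i=0\}$ has no 0-1 point, and while it is nonempty the solver returns its least point. If $G$ is nonempty, apply Lemma 3 to it with the complete tree on $x_{i+1},\dots,x_n$, extending the cuts by multiples of $\psi+x_i$. One further cut $M(\psi+x_i)-1$ removes what is left of $G$.

Now $\psi>0$ wherever $x_i=0$, so $x_i-1+M\psi$ is a cut for large $M$. Add it if the returned point violates it. The returned point then has $x_i=1$. Coordinate $i$ has cost $O(n^22^{n-i})$ steps, and we sum over $i$. Q.E.D.

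In Theorem 1 the cuts are planned from the whole tree, and we claim no bound on their coefficients. For rational systems without ties, short cuts can be computed as the algorithm proceeds.

**THEOREM 2.** *Let* (S) *and $f$ be rational, and suppose that $f$ takes different values at different vertices of $C$. Let $N<2^n$ be the number of branchings made by best-bound branch-and-bound when it branches on the first fractional variable. With any solver, $n(N+1)$ steps suffice to reach a 0-1 minimizer or the empty set. Every cut has encoding length polynomial in that of* (S) *and $f$, and is found in time polynomial in that length and the number of earlier cuts.*

*Proof.* We may assume that $C$ has at least two vertices. Scale $f$ so that its vertex values differ by at least $n+2$. Let $v$ maximize $f$ on $C$, put $U=f(v)-1$, and choose $a\in C^\circ$ with $f(a)\ge U$. Let $\gamma\in(0,1]$ be a lower bound for the nonzero values of literals at $a$ and at vertices of $C$. Put

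$$W=\max_C f-\min_C f+n,\qquad M=3W^2/\gamma .$$

Linear programming and Cramer's rule give suitable data in polynomial time.

We grow a tree from a single node. For a leaf $\lambda$, put $b_\lambda=\min(U,\min_{C_\lambda}f)$ and

$$\phi_\lambda=\begin{cases}f-b_\lambda-D_\lambda,& b_\lambda<U,\\ f-U,& b_\lambda=U.\end{cases}$$

Distinct leaves give disjoint faces of $C$. Their bounds therefore differ by at least $n+1$ unless both equal $U$. Hence $\phi_\lambda\ge\phi_{\lambda'}$ on the cube whenever $b_\lambda\le b_{\lambda'}$. Also $\phi_\lambda\ge-W$ on $C$, and $\phi_\lambda(a)\ge0$.

For a node $\rho$ with path literals $y_1,\dots,y_e$, take a leaf $\lambda$ of least bound at or below $\rho$, and put

$$c_\rho=\phi_\lambda+My_1+M^2y_2+\cdots+M^ey_e .$$

If $\rho$ is a leaf, then $c_\rho\ge0$ at every vertex of $C$. If $\rho$ is inner, then $c_\rho$ is a cut once the inequalities of its children hold. Every $c_\rho$ is nonnegative at $a$ and on every leaf face $C_{\lambda'}$. Indeed, either $\lambda'$ is at or below $\rho$, or some $y_i$ equals $1$ on that face.

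We maintain that all the $c_\rho$ are nonnegative on the current set $Q$, and that $Q$ contains $a$ and all leaf faces. Let $\lambda$ be a leaf of least bound.

*Case 1.* Suppose $b_\lambda<U$, and let $u$ minimize $f$ on $C_\lambda$. The inequality of the root reads

$$\text{(4)}\qquad f\ge f(u)+D_\lambda ,$$

so $u$ is the only minimizer on $Q$. If $u$ is a 0-1 point, we stop. Otherwise branch at $\lambda$ on the first fractional coordinate of $u$.

Only the functions on the path to $\lambda$ change. Call their new versions $c_0,\dots,c_s$, starting from the root, where $s<n$. We add them in the order $c_s,\dots,c_0$. All their bounds are at least $f(u)+1$, so $c_s(u)<0$.

Suppose $c_s,\dots,c_{e+1}$ have been added, and put $\tau=W/(\gamma M^{e+1})$. Each branching variable is fractional somewhere on $C$, so $y_{e+1}(a)\ge\gamma$. The point $u+\tau(a-u)$ satisfies the old cuts by convexity. It satisfies the new ones because their values there are at least $-W+M^{e+1}\tau\gamma=0$.

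The returned point therefore has $f(x^*)\le f(u)+\tau W$, and (4) gives $D_\lambda(x^*)\le\tau W$. Consequently

$$c_e(x^*)\le-1+\tau W+M^e\tau W\le-\tfrac13 .$$

So $c_e$ may be added, and the branching costs at most $n$ steps.

*Case 2.* Suppose $b_\lambda=U$. Then $f\ge U$ on $Q$, so every point of $Q$, written as a convex combination of vertices of $C$, gives positive weight to $v$. For each $j$, one literal of $x_j$ is positive at $v$, and hence on $Q$. The inequality forcing the other literal to vanish is then a cut. Add such a cut whenever the returned point has $x_j$ fractional. This ends within $n$ steps.

The branchings in Case 1 are an initial segment of those of best-bound search. The assertions about length and time follow from the formula for $c_\rho$. Q.E.D.

We finish by showing that the worst-case bound in Theorem 1 is within a factor $O(n^2)$ of the best possible, and that some assumption about ties is necessary.

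**THEOREM 3.** (i) *For every $n$ there is a system* (S) *with no 0-1 solution such that every deduction of $0\ge1$ uses at least $2^{n-1}$ cuts.*

(ii) *For every $L$ there is such a system in six variables, together with a solver that always returns a vertex, for which obtaining $0\ge1$ takes at least $L$ steps.*

*Proof.* (i) Let (S) require $\ell_1$-distance at least $1/4$ from every 0-1 point. The rest of the cube consists of $2^n$ disjoint relatively open corners. A convex subset of the cube that misses $C$ therefore contains at most one 0-1 point.

Consider a deduction with $L$ cuts. For a cut on $x_j$, take the points of the cube that violate it and satisfy all earlier cuts. Those with $x_j=0$ form a convex set missing $C$, and so do those with $x_j=1$. The points satisfying all the cuts form one more such set. These sets cover the 0-1 points, so $2L+1\ge2^n$.

(ii) Assume $L\ge3$, and put

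$$\pi(x)=\bigl(x_1+x_2+x_3-\tfrac32,\ x_4+x_5+x_6-\tfrac32\bigr).$$

Let $\Pi\subset(-\frac14,\frac14)^2$ be a rational convex polygon with $L$ edges, and let $P=[0,1]^6\cap\pi^{-1}(\Pi)$. Edge $k$ gives a facet inequality $g_k\ge0$ of $P$. Let $p_k$ be the point over the midpoint of that edge with $x_1=x_2=x_3$ and $x_4=x_5=x_6$.

All coordinates of $p_k$ lie in $(\frac5{12},\frac7{12})$. Near $p_k$, any coordinate can be moved to $0$ or to $1$ within the cube, with $\pi$ fixed, by compensating equally in the other two coordinates of its triple. Thus, for every $j$, $\operatorname{conv}P^j$ contains all points of $P$ near $p_k$. It follows that

(5) a nonzero affine $h$ with $h\ge0$ on $P^j$ and $h(p_k)\le0$ is a positive multiple of $g_k$.

Push each $p_k$ across its facet to $q_k=p_k-\epsilon\nabla g_k$, and let $C$ be the convex hull of $P$ and these points. For small rational $\epsilon>0$, this polytope lies in the cube, has no 0-1 point, and has every $q_k$ as a vertex. Since $f=0$, the solver may return $q_k$ at step $k$, provided it is still present. We claim that for small $\epsilon$ it always is.

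Otherwise, along some sequence $\epsilon\to0$, there are successive cuts $h_1,\dots,h_k$ with $h_i(q_i)<0$ for all $i\le k$ and $h_k(q_l)<0$ for some $l>k$. Normalize their coefficient vectors. Passing to a subsequence, we may assume that $k$, $l$ and the variables of the cuts are fixed, and that each $h_i$ tends to a nonzero limit $\bar h_i$.

We show by induction that $\bar h_i$ is a positive multiple of $g_i$. Let $x_j$ be its variable. A point of $P^j$ over the interior of $\Pi$ satisfies the earlier limits strictly. It therefore survives the earlier cuts when $\epsilon$ is small, and so $\bar h_i\ge0$ there. Such points are dense in $P^j$, and $\bar h_i(p_i)\le0$, so (5) applies.

In particular $\bar h_k(p_l)>0$, whereas $h_k(q_l)<0$ gives $\bar h_k(p_l)\le0$. This contradiction proves the claim. Q.E.D.

*Remark.* The cuts used here are now called lift-and-project cuts. Finite algorithms based on them were given for polytopes by Jeroslow [7] and by Balas, Ceria and Cornuéjols [1], by arguments that do not bound the number of steps in terms of $n$ alone. Dash [5] converted branch-and-bound proofs into sequences of such cuts, with no requirement that the cuts remove the optimum.

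The closest earlier work is that of Basu, Conforti, Di Summa and Jiang [2]. They extended Dash's conversion to convex sets, up to an arbitrarily small error in (I). After Theorem 2.5 of their arXiv version, they asked whether a cutting-plane *algorithm* can finish in a number of iterations bounded by the dimension. Theorem 1 and its corollary answer yes for the lexicographic solver. Theorem 3(ii) answers no for a solver that may return any optimal vertex.

Extending an inequality from a face by a large multiplier is the device of Blair's two lemmas, and its convex form appears in [2]. Lexicographic tie-breaking goes back to Gomory [6]. Cubes with their corners removed were used for lower bounds by Chvátal, Cook and Hartmann [4].
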